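# Exact Stepsize Range and Communication Cost of the Consensus-Based Distributed Augmented Lagrangian Method

Claude

*Autonomous unpublished manuscript*

***Abstract*—In this paper, we determine how the stepsize of the consensus-based Accelerated Distributed Augmented Lagrangian method (C-ADAL) must depend on the number of consensus steps. For symmetric positive semidefinite consensus matrices, we show that C-ADAL converges on all convex problems whose constraints each couple at most $q$ agents if and only if an explicit $q$-sparse eigenvalue is less than one. For ADAL itself, this replaces the known condition $\tau<1/q$ by the sharp condition $\tau<\sqrt{1+4/q}-1$. We also compute the constant in the worst-case $O(1/K)$ rate up to a factor of two. The analysis covers a family of methods that contains C-ADAL and Tracking-ADMM. On every network, the best communication cost in this family has order $\sqrt q\,t_q/\epsilon$, where $t_q$ interpolates between the uniform mixing time and the relaxation time. For bounded $q$ on an expander with $N$ agents, this is $\log N/\epsilon$, whereas Tracking-ADMM needs at least order $\sqrt N/\epsilon$.**

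## I. INTRODUCTION

Many allocation, estimation and control tasks involve a large network of agents and shared constraints that each concern only a few of them. Such tasks take the form

$$\min\ F(x)\triangleq\sum_{i=1}^N f_i(x_i)\quad\text{s.t.}\quad r(x)\triangleq\sum_{i=1}^N A_ix_i-b=0,\quad x_i\in\mathcal X_i, \tag{1}$$

where $f_i$, $\mathcal X_i$ and $A_i\in\mathbb R^{m\times n_i}$ are private to agent $i$. Problem (1) has *degree* at most $q$ if, for each $l$, at most $q$ of the matrices $A_i$ have a nonzero $l$-th row. Agents that share a constraint need not be close in the network.

Jacobi-type Augmented Lagrangian methods solve (1) when the exact residual is available. ADAL [2] converges for stepsizes $\tau<1/q$, at rate $O(1/K)$ [3]. A related scheme allows stepsizes of about $1/N$ [4]. Sharp parameter ranges are known for proximal variants [5], [6], but to our knowledge not for ADAL.

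Consensus-based methods estimate the residual instead. C-ADAL, due to Zhang and Zavlanos [1], runs $\alpha$ consensus steps per iteration and keeps the stepsize $\tau<1/q$. Its guarantee contains a steady error, which is reduced by increasing $\alpha$. The method in [7] lets the number of steps grow with the iteration count. Tracking-ADMM [8] and its extensions [9], [10] converge exactly with one step and symmetric positive semidefinite weights, but they do not exploit a small degree. Sparse constraints are exploited in [11] when the agents in each constraint form a connected subnetwork. For gradient oracles, complexity bounds in terms of condition numbers are given in [12].

C-ADAL combines a stepsize of order $1/q$ with local estimates that are multiplied by $N$. When $q\ll N$, disagreement is therefore strongly amplified. We ask which stepsizes remain valid after $\alpha$ consensus steps, and how many steps it is worth running. We obtain three answers.

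- We give a necessary and sufficient condition for convergence (Theorem III.3). The largest stepsize of C-ADAL has order $1/Q(\alpha)$, where the effective degree $Q(\alpha)$ is $N$ times the largest $q$-sparse eigenvalue of $W^\alpha$.
- We give upper and lower bounds on the worst-case error that agree up to a factor of two (Theorem III.5).
- We show that a sparse mixing time $t_q$ determines both the number of steps that restores the stepsize of ADAL and the optimal communication cost (Theorems III.7 and III.8). This cost is attained by a parameter choice that differs from both C-ADAL and Tracking-ADMM.

Our proofs use dissipativity, as in [13], with a Lyapunov function that extends the one in [3]. Sparse eigenvalues are familiar from sparse principal component analysis, and related restricted eigenvalues are used to bound mixing times in [14].

Section II presents the assumptions and the algorithm. Section III contains the analysis, Section IV applies it to specific networks, and Section V concludes.

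## II. PROBLEM FORMULATION

Let $\mathcal X=\prod_i\mathcal X_i$, $L(x,\lambda)=F(x)+\langle\lambda,r(x)\rangle$ and $J=\mathbf 1\mathbf 1^T/N$. Let $W$ be the weight matrix of the network.

**Assumption II.1.** The functions $f_i:\mathbb R^{n_i}\to\mathbb R$ are convex, the sets $\mathcal X_i$ are convex and compact, and $L$ has a saddle point $(x^\star,\lambda^\star)$ on $\mathcal X\times\mathbb R^m$.

**Assumption II.2.** The matrix $W$ is symmetric and doubly stochastic, $\beta\triangleq\|W-J\|<1$, and $P\triangleq W^\alpha$ is positive semidefinite.

The last condition is automatic if $\alpha$ is even. Throughout, $\tau\in(0,1]$, $\rho>0$, $2\le q\le N$, and some $A_i$ is nonzero. We include a gain $\gamma>0$ in the algorithm so that several methods can be treated together.

> **Algorithm 1: C-ADAL with gain $\gamma$**
>
> **Require:** $x_i^0\in\mathcal X_i$, $\lambda_i^0\in\mathbb R^m$, and $y_i^0=A_ix_i^0$. At iteration $k$, agent $i$ computes:
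>
> 1. $\tilde\lambda_i^k=\sum_jP_{ij}\lambda_j^k$ and $\tilde y_i^k=\sum_jP_{ij}y_j^k$.
> 2. $\hat x_i^k\in\arg\min_{x_i\in\mathcal X_i}\ f_i(x_i)+\langle\tilde\lambda_i^k,A_ix_i\rangle+\frac\rho2\|A_i(x_i-x_i^k)+\gamma(\tilde y_i^k-b/N)\|^2$.
> 3. $x_i^{k+1}=x_i^k+\tau(\hat x_i^k-x_i^k)$.
> 4. $y_i^{k+1}=\tilde y_i^k+A_i(x_i^{k+1}-x_i^k)$ and $\lambda_i^{k+1}=\tilde\lambda_i^k+\tau\rho\gamma(y_i^{k+1}-b/N)$.

The choice $\gamma=N$ gives C-ADAL, which reduces to ADAL when $P=J$. The choice $\gamma=\tau=\alpha=1$ gives Tracking-ADMM. The running average is $\tilde x^K=\frac1K\sum_{k<K}\hat x^k$.

We say that a run *converges* if every $A_ix_i^k$ converges, the distance from $x^k$ to the solution set tends to zero, and all $\lambda_i^k$ tend to a common optimal multiplier. Parameters are *admissible for* $(A_i)$ if every run on every problem with these matrices that satisfies Assumption II.1 converges. They are *admissible for degree $q$* if this holds for all matrices of degree at most $q$.

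For a symmetric $N\times N$ matrix $E$, define the sparse eigenvalue

$$\mu_q(E)=\max\{v^TEv:\ \|v\|=1,\ |\operatorname{supp}v|\le q\}.$$

Let $\mu_q^0(E)$ be the same maximum with the additional constraint $\mathbf 1^Tv=0$. With $h(p)=\frac1{1+p}+\frac\tau{(1+p)^2}$, define

$$M=\gamma\tau P\,h(P),\qquad C=I+\gamma\tau\sum_{j\ge1}(1+\tau j)(P^j-J). \tag{2}$$

The matrix $M$ will determine whether Algorithm 1 converges, and $C$ how fast.

## III. CONVERGENCE ANALYSIS

In this section, we first construct a Lyapunov function. We then use it to find the admissible parameters and the worst-case error. Finally, we optimize the number of consensus steps. Assumptions II.1 and II.2 hold throughout. An $N\times N$ matrix $E$ acts on stacked vectors in $\mathbb R^{Nm}$ as $E\otimes I_m$.

### A. Evolution of the local estimates

Let $z^k=(A_ix_i^k)_i$, $\hat z^k=(A_i\hat x_i^k)_i$ and $u^k=\hat z^k-z^k$. These vectors lie in $\mathcal Z=\prod_i\operatorname{range}(A_i)$. Fix a feasible reference point $x^\circ$ and a vector $\lambda\in\mathbb R^m$, and put

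$$e_i^k=A_i(x_i^k-x_i^\circ),\qquad a_i^k=y_i^k-\frac bN,\qquad c_i^k=\frac{\lambda_i^k-\lambda}{\tau\rho\gamma}.$$

Then Algorithm 1 gives

$$e^{k+1}=e^k+\tau u^k,\quad a^{k+1}=Pa^k+\tau u^k,\quad c^{k+1}=Pc^k+a^{k+1},\quad Ja^k=Je^k. \tag{3}$$

The last equality holds at $k=0$ and is preserved by the updates. Since $\|P-J\|<1$, the disagreements $(I-J)a^k$ and $(I-J)c^k$ form an exponentially stable linear system with input $u^k$.

Let $\pi^k=\gamma P(a^k+\tau c^k)$. Summing the optimality conditions of line 2, we obtain, for all $x\in\mathcal X$ and $z=(A_ix_i)_i$,

$$L(\hat x^k,\lambda)-L(x,\lambda)\le-\rho\langle u^k+\pi^k,\hat z^k-z\rangle. \tag{4}$$

We first study (3) along one eigenvector of $P$. For a quantity $w$ with next value $w^+$, write $\Delta w=w^+-w$ and $\bar w=(w+w^+)/2$. Then $\Delta(vw)=\bar v\Delta w+\bar w\Delta v$.

**Lemma III.1.** Let $p\in[0,1]$. Consider scalars with $e^+=e+\delta$, $a^+=pa+\delta$ and $c^+=pc+a^+$, where $a=e$ if $p=1$. Put $s=a+\tau c$. There is a quadratic form $U_p(e,a,c)$ such that

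$$2s(\tau e+\delta)+(2-\tau)h(p)\delta^2\ \ge\ \Delta U_p+\tau^2\bar a^2. \tag{5}$$

For $p=1$, it is $U_1=(\tau c+(1-\tau)e)^2-\tau^2e^2/2$. For $p<1$, the form $U_p+\tau h(p)e^2$ is positive definite, and $U_p(e,0,0)=\tau ge^2$ with $g=\frac1{1-p}+\frac\tau{(1-p)^2}$.

*Proof.* Denote the left side of (5) by $S$. Put $\kappa=(1+p)/2$, $\ell=1-p$ and $h=h(p)$. From $\bar a=\kappa a+\delta/2$ and $\bar c=\kappa c+(pa+\delta)/2$, we have for all $p\in[0,1]$ that

$$s+h\delta=\bar\psi,\qquad\text{where}\quad \psi=\frac{1+p-\tau p}{2\kappa^2}\,a+\frac\tau\kappa\,c. \tag{6}$$

First let $p=1$, and put $\omega=\tau c+(1-\tau)e$. Then $\Delta\omega=\tau e+\delta$, $2s=2\bar\omega+\tau e-\delta$ and $(2-\tau)h=1-\tau^2/4$. Hence

$$S=\Delta(\omega^2)+\tau^2(e^2-\delta^2/4)=\Delta U_1+\tau^2\bar e^2.$$

Next let $p<1$, and put $\chi=(1/\ell+\tau p/\ell^2)a+\tau c/\ell$. Substitution gives $s=g\delta-\Delta\chi$. Together with (6), this yields

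$$S=2\tau s\bar e+(2-\tau)\bar\psi\delta=\tau\Delta(ge^2-2e\chi)+(k_1\bar a+k_2\bar c)\delta,$$

where $k_1,k_2>0$ are defined by $k_1a+k_2c=2\tau\chi+(2-\tau)\psi$.

Let $\xi=\kappa c-a/2$. We have $\delta=\kappa\Delta a+\ell\bar a$, $\Delta\xi=\bar a-\ell\bar c$ and $\kappa+\ell/2=1$. The product rule therefore gives

$$\begin{aligned}
\bar a\delta&=\Delta(\kappa a^2/2)+\ell\bar a^2,\\
\bar c\delta&=\Delta(\xi a+a^2/4)-\bar a^2+2\ell\bar a\bar c,\\
2\bar a\bar c&=\Delta(\xi^2)+\bar a^2+2\kappa\ell\bar c^2.
\end{aligned}$$

Consequently, the form

$$U_p=\tau(ge^2-2e\chi)+k_1\kappa a^2/2+k_2(\xi a+a^2/4+\ell\xi^2)$$

satisfies

$$S=\Delta U_p+w_1\bar a^2+w_2\bar c^2, \tag{7}$$

where $w_2=2\kappa\ell^2k_2>0$ and

$$w_1=\ell k_1-pk_2=2\tau+(2-\tau)\Big(\frac\ell\kappa-\frac{\tau p}{\kappa^2}\Big)\ge\tau^2.$$

The last inequality uses $p\le\kappa^2$. This proves (5) and the formula for $U_p(e,0,0)$.

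To prove positive definiteness, start from any $(e,a,c)$ and apply the inputs $\delta_k=-\tau e_k$. The state tends to zero, and $S_k=(2-\tau)h\tau^2(1-\tau)^{2k}e^2$. Summing (7), we get

$$U_p(e,a,c)+\tau he^2=\sum_{k\ge0}(w_1\bar a_k^2+w_2\bar c_k^2).$$

If this sum is zero, then $a_{k+1}=-a_k$ and $c_{k+1}=-c_k$ for all $k$. Both sequences tend to zero, so they vanish. Then $\delta_0=0$, and hence $e=0$. □

**Lemma III.2.** There are a quadratic form $V(e,a,c)$ and a constant $\eta>0$ such that, along every solution of (3),

$$2\tau\langle u+\pi,e+u\rangle\ge\Delta V+\tau(2-\tau)\langle u,(I-M)u\rangle+\gamma\tau^2\|J\bar e\|^2, \tag{8}$$

$$V\ge\langle e,(I-M)e\rangle+\eta\langle e,Pe\rangle+\gamma\|J(\tau c+(1-\tau)e)\|^2. \tag{9}$$

Moreover, $V=\langle e,Ce\rangle+\gamma\tau^2\|c\|^2$ whenever $a=0$ and $c=Jc$.

*Proof.* Take coordinates $(e_j,a_j,c_j)$ in an orthonormal eigenbasis of $P\otimes I_m$, with eigenvalues $p_j$. Since $Ja=Je$, we have $a_j=e_j$ when $p_j=1$. Define

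$$V=\|e\|^2+\gamma\sum_jp_jU_{p_j}(e_j,a_j,c_j).$$

Apply (5) with $\delta=\tau u_j$, multiply by $\gamma p_j$, and sum over $j$. Adding the identity $2\tau\langle u,e+u\rangle=\Delta\|e\|^2+\tau(2-\tau)\|u\|^2$ gives (8).

Inequality (9) follows from the positive definiteness in Lemma III.1 and from $U_1+\tau h(1)e^2=\omega^2+\tau(2-\tau)e^2/4$. The last claim follows from $pg=\sum_{j\ge1}(1+\tau j)p^j$ and the fact that $a=0$ implies $Je=0$. □

The matrix $I-M$ is usually indefinite when $q\ll N$. However, (8) and (9) evaluate it only at $u$ and $e$, which lie in $\mathcal Z$. This is how the degree enters the analysis.

### B. Exact stepsize range

For $R>0$, we measure the error by

$$\operatorname{err}_R(x)=F(x)-F(x^\star)+R\|r(x)\|.$$

If $R\ge2\|\lambda^\star\|$ and $x\in\mathcal X$, the saddle point inequality shows that $\operatorname{err}_R(x)$ is at least $|F(x)-F(x^\star)|$ and at least $R\|r(x)\|/2$.

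**Theorem III.3.** *Let $\theta=\max\{\langle z,Mz\rangle: z\in\mathcal Z,\ \|z\|=1\}$.*

*(a) If $\theta<1$, the parameters are admissible for $(A_i)$, and $\operatorname{err}_R(\tilde x^K)\le O(1/K)$ for every $R>0$.*

*(b) If $\theta\ge1$, the parameters are not admissible for $(A_i)$. If $\theta>1$, there is also a problem with the same space $\mathcal Z$ on which $\liminf_K F(\tilde x^K)>F(x^\star)$.*

*(c) The parameters are admissible for degree $q$ if and only if $\mu_q(M)<1$.*

*Proof.* (a) Take $x^\circ=x^\star$. By (9), $V^k\ge0$. Combining (4) and (8), we obtain

$$\frac{2\tau}\rho\big(L(\hat x^k,\lambda)-F(x^\star)\big)+\tau(2-\tau)(1-\theta)\|u^k\|^2+\gamma\tau^2\|J\bar e^k\|^2\le V^k-V^{k+1}. \tag{10}$$

Summing over $k<K$ and using convexity gives

$$L(\tilde x^K,\lambda)-F(x^\star)\le\frac{\rho V^0}{2\tau K}. \tag{11}$$

Since $V^0$ is continuous in $\lambda$, maximizing over $\|\lambda\|\le R$ proves the rate.

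Now take $\lambda=\lambda^\star$, so that every term on the left of (10) is nonnegative. Then $u^k\to0$ and $Ja^k=Je^k\to0$. Stability of the disagreements gives $a^k\to0$ and $(I-J)c^k\to0$. By (9), $Jc^k$ is bounded.

Let $(x^\infty,\lambda^\infty)$ be any cluster point of $(\hat x^k,\frac1N\sum_i\lambda_i^k)$. Then $x^\infty$ is feasible, and passing to the limit in (4) shows that it minimizes $L(\cdot,\lambda^\infty)$. Thus $(x^\infty,\lambda^\infty)$ is a saddle point. With this point as the reference, $V^k$ is nonincreasing and tends to zero along a subsequence. Hence $V^k\to0$, and (9) gives $e^k\to0$ and $c^k\to0$.

All cluster points of $\hat x^k$ are optimal. Line 3 and convexity of the solution set then imply that $x^k$ approaches this set.

(b) Let $v\in\mathcal Z$ be a unit vector attaining $\theta$. Then $\langle v,Mu\rangle=\theta\langle v,u\rangle$ for all $u\in\mathcal Z$. Choose

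$$b=0,\qquad f_i(x_i)=\frac{\rho\sigma}2\|A_ix_i\|^2,\qquad\sigma=\frac{2(\theta-1)}{2-\tau}\ge0.$$

Start from $z^0=v$ and $\lambda_i^0=0$, and use the saddle point $(0,0)$ as the reference. We first omit the local constraints. Line 2 then gives

$$u^k+\pi^k+\sigma(e^k+u^k)\perp\mathcal Z. \tag{12}$$

We claim that $z^k$ is bounded. Since $e+u=\bar e+(1-\tau/2)u$, we have

$$2\tau\sigma\|e+u\|^2\ge2(\theta-1)\Delta\|e\|^2+\tau(2-\tau)(\theta-1)\|u\|^2.$$

Taking the inner product of (12) with $e^k+u^k$ and using (8), we see that $V+2(\theta-1)\|e\|^2$ is nonincreasing. By (9), this quantity is at least $\langle e,(\theta I-M)e\rangle+\eta\langle e,Pe\rangle$. The latter form is positive definite on $\mathcal Z$, because both terms are nonnegative and $Pe=0$ implies $Me=0$.

Thus $z^k$ and $\hat z^k$ are bounded. The vector $\hat z^k$ is uniquely determined by line 2, so taking the $\mathcal X_i$ to be sufficiently large balls leaves these sequences unchanged.

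Next we show that the run oscillates. Define the vector $\psi^k$ by applying (6) in each eigencoordinate, so that $\pi+Mu=\gamma P\bar\psi$. Take the inner product of (12) with $v$. The coefficient of $\langle v,u^k\rangle$ is $1-\theta+\sigma(1-\tau/2)=0$, and the remaining terms give

$$\Xi^{k+1}=-\Xi^k,\qquad\text{where}\quad\Xi^k=\langle v,\gamma P\psi^k+\sigma e^k\rangle.$$

We have $a^0=e^0=v$, $c^0=0$ and $Pv\ne0$. The coefficient of $a$ in (6) is positive, so $\Xi^0>0$. Therefore the second differences satisfy $|\Delta^2\Xi^k|=4\Xi^0$ for all $k$.

On the other hand, $\Delta e^k=\tau u^k$, $J\Delta a^k=\tau Ju^k$ and $J\Delta^2c^k=\tau Ju^{k+1}$. Together with stability of the disagreements, these relations give a constant $B$ such that

$$4K\Xi^0=\sum_{k<K}|\Delta^2\Xi^k|\le B\Big(1+\sum_{k\le K}\|u^k\|\Big).$$

Hence $\liminf_K\frac1K\sum_{k<K}\|u^k\|>0$, and $z^k$ does not converge.

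Finally, let $\theta>1$. Line 3 gives $\sum_{k<K}\|u^k\|\le\|z^0\|/\tau+2\sum_{k<K}\|\hat z^k\|$. Since $\sigma>0$, it follows that $\liminf_K\frac1K\sum_{k<K}F(\hat x^k)>0$. Now give agent $i$ an additional uncoupled variable $t_i$, with local constraint $f_i(x_i)\le t_i\le\max_{\mathcal X_i}f_i$, and replace its cost by $t_i$. The vectors $\hat z^k$ are unchanged and $\hat t_i^k=f_i(\hat x_i^k)$. The cost of the running average therefore stays away from the optimal value zero.

(c) Suppose that the degree is at most $q$ and that $z\in\mathcal Z$. For each row $l$, the vector $([z_1]_l,\dots,[z_N]_l)$ has at most $q$ nonzero entries. Hence $\theta\le\mu_q(M)$. Equality holds for $m=1$ if we take $A_i=1$ on the support of a vector attaining $\mu_q(M)$, and $A_i=0$ elsewhere. □

For C-ADAL, $\mu_q(M)$ is continuous and strictly increasing in $\tau$. Let $\tau_q(\alpha)$ be the stepsize at which it equals one, and define

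$$\tau_q^\infty=\sqrt{1+4/q}-1,\qquad Q(\alpha)=N\mu_q(W^\alpha)\in[q,N].$$

**Corollary III.4.** The stepsizes that are admissible for degree $q$ are exactly $\tau<\tau_q^\infty$ for ADAL, and exactly $\tau<\tau_q(\alpha)$ for C-ADAL. Moreover,

$$\tau_N^\infty\le\tau_q(\alpha)\le\tau_q^\infty,\qquad\frac1{Q(\alpha)+1}<\tau_q(\alpha)<\frac2{Q(\alpha)}. \tag{13}$$

*Proof.* For $p\in[0,1]$, we have $\frac{2+\tau}4\le h(p)\le1+\tau$ and $ph(p)\le\frac{2+\tau}4$. With $\gamma=N$, this gives

$$\frac{\tau(2+\tau)}4Q(\alpha)\le\mu_q(M)\le\min\Big\{\tau(1+\tau)Q(\alpha),\ \frac{\tau(2+\tau)}4N\Big\}, \tag{14}$$

which implies (13). If $P=J$, then $Q(\alpha)=q$ and the first inequality is an equality. □

As a check, for $P=J$ and $\tau=1$ the condition in Theorem III.3(c) becomes $\gamma q/N<4/3$. This is the sharp constant known from [5], [6].

### C. Worst-case optimality and feasibility

We now consider problems of degree at most $q$ with $b=0$ and $0\in\mathcal X$. Any problem with a known feasible point has this form after a translation. Let $E_K$ be the supremum of $\operatorname{err}_R(\tilde x^K)$, for runs started at $x^0=0$ and $\lambda_i^0=0$, over all such problems that have a saddle point with

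$$\sum_i\|A_ix_i^\star\|^2\le D^2,\qquad\|\lambda^\star\|\le R/2.$$

**Theorem III.5.** *Let $\mu_q(M)<1$ and $\Gamma=\mu_q^0(C)$. Then*

$$\frac1{2\tau}\Big(\rho\Gamma D^2+\frac{NR^2}{2\gamma\rho}\Big)\le\liminf_{K\to\infty}KE_K\le\sup_{K\ge1}KE_K\le\frac1{2\tau}\Big(\rho\Gamma D^2+\frac{NR^2}{\gamma\rho}\Big). \tag{15}$$

*Proof.* We have $a^0=0$ and $c^0=Jc^0$, so Lemma III.2 gives

$$V^0=\langle e^0,Ce^0\rangle+\frac{N\|\lambda\|^2}{\gamma\rho^2}.$$

For each row of the constraint, the corresponding entries of $e^0=-(A_ix_i^\star)_i$ sum to zero, and at most $q$ of them are nonzero. Hence $\langle e^0,Ce^0\rangle\le\Gamma D^2$, and (11) gives the upper bound.

For the lower bound, we use two constraints with separate variables. Algorithm 1 then acts independently on the two blocks.

*First block.* Let $v\in\mathbb R^N$ be $D$ times a unit vector attaining $\mu_q^0(C)$, and let $\mathcal S$ be its support. By the optimality condition for this maximum, there is a number $\nu$ with $[Cv]_i=\Gamma v_i+\nu$ for $i\in\mathcal S$. Set $A_i=1$ on $\mathcal S$ and $A_i=0$ elsewhere, and let

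$$\mathcal X_i=[-|v_i|,|v_i|],\qquad f_i(x_i)=-\frac{\rho\Gamma}{\tau K}v_ix_i.$$

Then $(v,0)$ is a saddle point.

Omit the local constraints for the moment, and use the reference $(0,0)$. The trajectory, multiplied by $K$, does not depend on $K$. It solves (3) together with the equations $[u+\pi]_i=\Gamma v_i/\tau$ for $i\in\mathcal S$. Let $G$ be the pseudoinverse of $I-P$. A second solution of these equations is

$$e^k=kv,\qquad u^k=\frac v\tau,\qquad a^k=Gv,\qquad c^k=G^2v-\frac{\nu\mathbf 1}{\gamma\tau^2},$$

because it has $u+\pi=(Cv-\nu\mathbf 1)/\tau$.

The difference of the two solutions satisfies $e,u\in\mathcal Z$ and $u+\pi\perp\mathcal Z$. By (8) and (9), its component $e$ is bounded, and therefore so is $u$. Thus $\|K\hat z^k-kv\|\le B$, with $B$ independent of $k$ and $K$.

It follows that the local constraints do not alter the run for $k\le K-B/\min_{i\in\mathcal S}|v_i|$. For the remaining $k$, we have $\langle v,v-\hat z^k\rangle\ge0$. The objective error of this block is therefore

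$$\frac{\rho\Gamma}{\tau K^2}\sum_{k<K}\langle v,v-\hat z^k\rangle\ge\frac{\rho\Gamma D^2}{2\tau K}-O(K^{-2}).$$

*Second block.* Agent 1 has a variable $t\in[-1,1]$ with cost $-Rt/2$, and the coupling constraint is $t=0$. The unique multiplier is $R/2$. By (3), the quantity

$$\frac1N\sum_i\lambda_i^k+\frac{\rho\gamma(1-\tau)}Nt^k$$

starts at zero and has increments $\tau\rho\gamma\hat t^k/N$. It tends to $R/2$ by Theorem III.3. Hence $K\tilde t^K\to NR/(2\tau\rho\gamma)$.

The cost of the second block and the term $R\|r\|$ together contribute at least $R|\tilde t^K|/2$ to the error. Adding the contribution of the first block proves (15). □

Minimizing both sides of (15) over $\rho$ shows that communication is governed by

$$T\triangleq\frac\alpha\tau\sqrt{\frac{N\Gamma}\gamma}=\alpha\bigg[\frac N{\gamma\tau^2}+N\mu_q^0\Big(\sum_{j\ge1}\big(\tfrac1\tau+j\big)(P^j-J)\Big)\bigg]^{1/2}. \tag{16}$$

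Specifically, fix the parameters and count the consensus steps after which the worst-case error stays below $\epsilon$. As $\epsilon\to0$, this number is at least $(1/\sqrt2-o(1))\,TRD/\epsilon$ for every $\rho$. For a suitable $\rho$, it is at most $(1+o(1))\,TRD/\epsilon$.

### D. Number of consensus steps

We now let $\alpha$ vary and assume that $W$ is positive semidefinite. Otherwise, the results apply to $W^2$. Define the *$q$-sparse mixing time*

$$t_q=\min\Big\{t\ge1:\ \mu_q(W^t-J)\le\frac q{4N}\Big\},$$

and define $t_1$ by the same formula. The largest absolute entry of a positive semidefinite matrix lies on its diagonal. Thus $t_1$ is the uniform mixing time, that is, the first $t$ with $\max_{i,j}|N[W^t]_{ij}-1|\le1/4$.

**Lemma III.6.** If $E\succeq0$ and $E\mathbf 1=0$, then $\|E\|\le(2N/q)\mu_q(E)$ and $\mu_q(E)\le12\mu_q^0(E)$.

*Proof.* Suppose that $v$ is a sum of $n$ vectors $w$ with disjoint supports, each satisfying $w^TEw\le\mu\|w\|^2$. The triangle and Cauchy–Schwarz inequalities give $v^TEv\le n\mu\|v\|^2$. Taking $n=\lceil N/q\rceil$ proves the first claim.

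For the second claim, let $s=\lfloor q/2\rfloor$ and let $w$ have at most $s$ nonzero entries. Choose a uniformly random set $\mathcal S$ of $s$ agents. The vector $w-(\mathbf 1^Tw/s)\mathbf 1_{\mathcal S}$ has zero sum, at most $q$ nonzero entries, and norm at most $2\|w\|$. Its expectation is $w-Jw$. Jensen's inequality gives $w^TEw\le4\mu_q^0(E)\|w\|^2$. Since $q\le3s$, the first paragraph applies with $n=3$. □

In particular, $\|W^{t_q}-J\|\le1/2$, so that

$$\mu_q(W^{jt_q}-J)\le2^{1-j}\frac q{4N},\qquad j\ge1. \tag{17}$$

We also have $\mu_1(E)\le\mu_q(E)\le\min\{q\mu_1(E),\|E\|\}$ for $E\succeq0$. For $\beta>0$, these facts give

$$\frac{\log2}{\log(1/\beta)}\le t_q\le\Big\lceil\frac{\log(4N/q)}{\log(1/\beta)}\Big\rceil,\qquad t_q\le t_1\le(1+\lceil\log_2q\rceil)\,t_q. \tag{18}$$

Thus $t_q$ has the order of the uniform mixing time when $q$ is bounded. It has the order of the relaxation time $1/(1-\beta)$ when $q$ is proportional to $N$.

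**Theorem III.7.** *For C-ADAL, the following statements hold.*

*(a) If $\alpha\ge t_q$, every $\tau<1/q$ is admissible for degree $q$.*

*(b) If $\alpha\ge5t_q$, then $\tau_q(\alpha)\ge0.9\,\tau_q^\infty$.*

*(c) Conversely, if $q\le N/10$ and $\tau_q(\alpha)\ge0.9\,\tau_q^\infty$, then $\alpha\ge t_q/4$.*

*Proof.* Separating the eigenvalue one in (2), we obtain for every $\gamma$ that

$$\mu_q(M)\le\gamma\tau\Big[\frac{(2+\tau)q}{4N}+(1+\tau)\mu_q(P-J)\Big]. \tag{19}$$

In case (a), the right side is at most $q\tau(3+2\tau)/4<1$. In case (b), take $\tau=0.9\,\tau_q^\infty$. Using (17) and $q\tau_q^\infty(2+\tau_q^\infty)=4$, we bound the right side by $0.9+1/16<1$.

For (c), write $Q=Q(\alpha)$. The first inequality in (14) gives $Q\le q/0.81\le5q/4$. We show that this forces $p\triangleq\|P-J\|\le1/2$.

Let $w\perp\mathbf 1$ be an eigenvector of $P$ with eigenvalue $p$ and $\|w\|^2=N$. Then

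$$NP\succeq\mathbf 1\mathbf 1^T+p\,ww^T. \tag{20}$$

Testing (20) with the restriction of $w$ to a set $\mathcal S$ of $q$ agents gives $p\sum_{i\in\mathcal S}w_i^2\le Q$. Remove the $q$ largest and the $q$ smallest entries of $w$. Some remaining entry then satisfies $pw_i^2\ge p-2Q/N$.

In one of the two removed groups, all entries have the same sign and magnitude at least $|w_i|$. Testing (20) with the indicator of that group gives $Q\ge q(1+pw_i^2)$. Therefore

$$p\le\frac Qq-1+\frac{2Q}N\le\frac12.$$

It follows that $\mu_q(P^4-J)\le Q/(8N)<q/(4N)$, and so $t_q\le4\alpha$. □

**Theorem III.8.** *Every choice of $(\alpha,\tau,\gamma)$ that is admissible for degree $q$ satisfies*

$$T\ge\tfrac1{10}\sqrt q\,t_q.$$

*The choice $\alpha=t_q$, $\tau=1$, $\gamma=N/(2q)$ is admissible and satisfies $T\le2\sqrt q\,t_q$. C-ADAL with $\alpha=t_q$ and $\tau=1/(2q)$ satisfies $T\le3q\,t_q$.*

*Proof.* Both choices are admissible by (19). For $\alpha=t_q$, relations (16) and (17) give

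$$T^2\le t_q^2\Big[\frac N{\gamma\tau^2}+\frac q{2\tau}+q\Big],$$

which proves the two upper bounds.

For the lower bound, note that $M\succeq\gamma\tau(2+\tau)J/4$. Admissibility thus implies $N/(\gamma\tau^2)>3q/4$. This settles the case $\alpha\ge t_q$.

If $\alpha<t_q$, let $n=\lfloor(t_q-1)/\alpha\rfloor\ge1$. Then $\mu_q(P^n-J)>q/(4N)$, and Lemma III.6 gives $N\mu_q^0(P^n-J)>q/48$. Since $P^j\succeq P^n$ for $j\le n$, we obtain from (16) that

$$T^2\ge\frac{\alpha^2q}{48}\sum_{j=1}^n(1+j)\ge\frac{q\,\alpha^2(n+1)^2}{96}\ge\frac{q\,t_q^2}{96}.$$

This completes the proof. □

By (18), for bounded $q$ the best value of $T$ for C-ADAL has the order of the uniform mixing time, on every network.

## IV. EXAMPLES

In this section, we evaluate the bounds in three settings.

*The experiment in [1].* That experiment uses a chain with $N=10$. The theory in [1] calls for about 300 consensus steps, but ten steps were observed to work well. Doubly stochastic weights on a chain are symmetric, so every even $\alpha$ satisfies Assumption II.2. By (13), $\alpha=2$ already gives exact convergence for all $\tau<\sqrt{1.4}-1\approx0.183$. For $q=N$, no number of consensus steps enlarges this range.

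*Long chains.* Let $W=I-\mathcal L/4$, where $\mathcal L$ is the Laplacian of a chain. Its eigenvalues are $\cos^2(\pi j/(2N))$, and its orthonormal eigenvectors have squared entries at most $2/N$. Hence $N[W^\alpha]_{ii}\le1+2N/\sqrt\alpha$, and

$$Q(\alpha)\le\min\{N,\ q+2qN/\sqrt\alpha\}.$$

For the converse, let $\mathcal S$ consist of the first $q$ agents. By Chebyshev's inequality, at least half of the mass of $W^\alpha\mathbf 1_{\mathcal S}$ lies on the first $q+\sqrt\alpha$ agents. Since $W^\alpha\succeq W^{2\alpha}$, we get $Q(\alpha)\ge Nq/(4(q+\sqrt\alpha))$. Corollary III.4 now yields

$$\tau_q(\alpha)=\Theta\Big(\min\Big\{\frac1q,\ \frac1N+\frac{\sqrt\alpha}{qN}\Big\}\Big).$$

The stepsize stays of order $1/N$ until $\alpha$ reaches order $q^2$. For $q\ll N$, it reaches order $1/q$ only when $\alpha$ has order $N^2$.

*Expanders.* Suppose that $W\succeq0$ has at most $d$ nonzero entries per row, with $d$ fixed and $\beta$ bounded away from one. Then $[W^t]_{ii}\ge[W^{2t}]_{ii}\ge d^{-t}$, so $Q(t)\ge Nd^{-t}$. Since $Q(t_q)\le5q/4$, this and (18) give $t_q=\Theta(\log(4N/q))$. From (13), (16) and Theorem III.8 we obtain the following costs.

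| Method | Cost $T$ |
|---|---|
| C-ADAL, $\alpha=1$, any admissible $\tau$ | at least $N/(2d)$ |
| Tracking-ADMM, any $\alpha$ | at least $\sqrt N$ |
| C-ADAL, $\alpha=t_q$, $\tau=1/(2q)$ | $O(q\log(4N/q))$ |
| Algorithm 1, $\alpha=t_q$, $\tau=1$, $\gamma=N/(2q)$ | $\Theta(\sqrt q\log(4N/q))$ |

For bounded $q$, running order $\log N$ consensus steps per iteration thus reduces the total communication of C-ADAL from at least linear to logarithmic in $N$.

## V. CONCLUSIONS

We determined the exact stepsize range of ADAL and C-ADAL, and their worst-case error up to a factor of two. Finite consensus replaces the degree $q$ by the effective degree $N\mu_q(W^\alpha)$. Running $t_q$ steps per iteration restores the range $\tau<1/q$, independently of the target accuracy. With a suitable gain, it also minimizes communication up to an absolute constant.

The lower bounds concern the running average of Algorithm 1 with fixed parameters and plain consensus steps, and not arbitrary distributed methods. Directed networks, and odd powers of weight matrices with negative eigenvalues, are outside the scope of the analysis.
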